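\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vl}{\underline{v}}
\newcommand{\vh}{\bar{v}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sfq}{\mathsf{q}}
\newcommand{\sfu}{\mathsf{u}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfk}{\mathsf{k}}

\title{When Are Trials Optimal?\\ Learning-Based Pricing at Any Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An informed seller offers a deterministic dynamic mechanism to a buyer who learns from conclusive Poisson rewards. Gan and Wu show that trials maximize weighted sums of the seller types' revenues if values are regular and the horizon is long enough. We study their problem, over the same range of weights, for every horizon, every prior, and every atomless bounded value distribution. An explicit condition is necessary and sufficient for their trial outcome to remain implementable and optimal. It always holds when the low type's weight is nonnegative. When it fails and the lowest value is zero, no trial is optimal: every optimal mechanism takes back access from some informed buyers. In all cases we express the optimal value through a concave envelope. With a log-concave density and a short horizon, an explicit trial with refunds is optimal.
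\end{abstract}

\section{Introduction}

A software vendor often knows better than a new client whether its product will suit the client's business. A trial lets a confident vendor profit from this knowledge: the client uses the product for a while, and pays for the rest of the service after seeing it work. But if the trial is short and the client was optimistic to begin with, a client who has seen nothing may also want to upgrade. A vendor with a poor product then earns the upgrade revenue too. When do trials survive this problem, and what replaces them when they do not?

We answer these questions in the model of Gan and Wu (2023). A seller knows whether a match is good and commits to a deterministic dynamic mechanism. A good match generates Poisson rewards, which the buyer observes privately. Their main theorem states that trials maximize a weighted sum of the two seller types' revenues. It assumes a regular value distribution and a lower bound on the horizon. The bound rules out the problem above. It is never satisfied when the lowest value is zero, and for any fixed horizon and distribution it fails once the prior is high enough.

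We drop both assumptions and require only that values be atomless and bounded. Theorem~\ref{thm:trial} gives a necessary and sufficient condition for the trial outcome of Gan and Wu to remain implementable and optimal. For every nonnegative weight on the low type in their range, the condition holds automatically. For each negative weight in $[-1,0)$ it can fail. Negative weights matter because the equilibria that Gan and Wu select by the D1 criterion maximize the difference between the two types' revenues. If the condition fails and the lowest value is zero, then no trial of any length or price is optimal. Every optimal mechanism takes access back from some buyers who know that the match is good, although access costs nothing to supply.

Theorem~\ref{thm:value} gives the optimal value whether or not the condition holds. Theorem~\ref{thm:refund} gives an optimal mechanism explicitly when the density is log-concave and a reward has probability at most one half of arriving within the horizon. It is a trial with one upgrade price and a schedule of refunds for early cancellation.

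The technical difficulty is that an uninformed buyer can claim any reward at any date, and these constraints may now bind. We show that they are equivalent to a single inequality. A false claim can be deterred by a charge that applies when the seller has reported a bad match. The only limit on such charges is that a seller with a good match must not prefer to misreport and collect them, and this limit applies only to their average.

After reviewing the literature, we set out the model in Section~\ref{sec:model} and the benchmark in Section~\ref{sec:benchmark}. Section~\ref{sec:mechanisms} determines when trials are optimal, Section~\ref{sec:beyond} treats the remaining cases, and Section~\ref{sec:discussion} concludes. Proofs not given in the text are in the appendix.

\subsection{Literature}

The closest work is Gan and Wu (2023). The model, the candidate trial, and its optimality under their two assumptions are theirs. They build on the informed principal framework of Myerson (1983) and on Koessler and Skreta (2016), where a static seller gains from making terms depend on her own report. Checking one party's report against another's correlated report goes back to Cr\'emer and McLean (1988). Here the charges are paid to the seller, which limits their use. The representation of a menu as a mixture of posted prices, which removes the need for regularity, is standard (Myerson, 1981; Riley and Zeckhauser, 1983).

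An informed buyer can postpone a report, as in work on privately observed breakthroughs (Green and Taylor, 2016; Curello and Sinander, 2020; Li, 2026). After our reduction, these constraints have the form of the deadline constraints in the FedEx problem of Fiat, Goldner, Karlin, and Koutsoupias (2016). The envelope in Theorem~\ref{thm:value} adapts their recursive ironing of revenue curves to continuous time and to menus that can buy access as well as sell it. Optimal FedEx menus can be exponentially large (Saxena, Schvartzman, and Weinberg, 2018), so we do not expect simple menus for arbitrary distributions. The two virtual values in Theorem~\ref{thm:refund} parallel those of Myerson and Satterthwaite (1983).

Refunds screen initial private information in Courty and Li (2000) and steer costly learning in Lyu (2024). Gan and Wu obtain cancellable trials in extensions with service costs or bad news, where cancellation is efficient. In our setting cancellation destroys surplus, and its role is to keep the seller's report truthful.

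\section{Baseline Model}\label{sec:model}

\paragraph{General Setting}
A seller (she) supplies a buyer (he) with access $I\in[0,1]$ to a service over $[0,T]$. The match is $\theta\in\{H,L\}$. If $\theta=H$, rewards of a fixed size $v$ arrive at rate $\lambda I$. If $\theta=L$, none arrive. We measure time so that $\lambda=1$; thus our $T$ is the $\lambda T$ of Gan and Wu. The buyer receives his rewards less his payments, and the seller receives the payments. Both are risk neutral and neither discounts.

\paragraph{Beliefs and Information}
The seller observes $\theta$. The buyer has prior $\mu_0\in(0,1)$ on $H$ and privately observes rewards, so the first reward reveals both $\theta$ and $v$. After $y$ units of access without a reward, and with no other information, his odds on $H$ are
\[
\ell_y=\ell_0e^{-y},\qquad \ell_0=\mu_0/(1-\mu_0).
\]
The size $v$ is independent of $\theta$ and has an atomless distribution $F$ with mean one. The smallest interval containing its support is $V=[\vl,\vh]\subset[0,\infty)$. Write $S(p)=1-F(p)$ and $C(p)=\E[(v-p)_+]$.

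\paragraph{Mechanism}
As in Gan and Wu, mechanisms are direct and deterministic. The seller reports $\theta$ at the start. The buyer either stays silent or, at one date $t>0$, reports a reward $v\in V$. Access and cumulative payments are measurable functions of the reports made so far. Given the seller's report $\theta$, let $I^\theta_U$ and $p^\theta_U$ be the access path and total payment under silence, and let $I^\theta_{v,t}$ and $p^\theta_{v,t}$ be those after the report $(v,t)$. The buyer does not see the seller's report, but he sees past access and payments, and he may exit at any time.

A mechanism is \emph{IC-IR} if three conditions hold. First, given a truthful seller, reporting truthfully and not exiting is optimal for the buyer at every history that truthful play can generate. Second, given the buyer's strategy, each seller type prefers to report truthfully. Third, the buyer and both seller types have finite, nonnegative expected payoffs. Our results do not depend on how the buyer behaves at other histories.

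\paragraph{Objective}
Let $\pi_\theta$ be the expected revenue of type $\theta$. The design problem is
\[
\cV=\sup\{w_L\pi_L+\pi_H:\text{ the mechanism is IC-IR}\}.
\]
Throughout, we take $-1\le w_L<(1-\mu_0)/\mu_0$ and write
\[
a=\mu_0(1+w_L)\in[0,1).
\]
The other weights that Gan and Wu allow need no separate analysis. At $w_L=(1-\mu_0)/\mu_0$ the objective is proportional to ex-ante revenue, so selling the whole service in advance is optimal. For $w_L<-1$, any solution for $w_L=-1$ with $\pi_L=0$ is optimal, and Lemma~\ref{lem:program} supplies one.

\section{Relaxed Benchmark}\label{sec:benchmark}

\begin{definition}
A mechanism has the \emph{trial outcome} $(x,p)$ if $p^L_U=p^H_U$ and the following hold, up to null sets, when $\theta=H$. A silent buyer has full access until $x$ and none afterwards. A buyer who sees a reward $v\ge p$ by date $x$ receives $T-x$ more units of access and pays $p(T-x)$ more. Every other buyer has the same total access and total payment as a silent buyer.
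\end{definition}

We call $p^L_U=p^H_U$ the \emph{fee}. A \emph{trial mechanism}, in the sense of Gan and Wu, ignores the seller's report, charges the fee, and offers the upgrade at date $x$.

Let $v_0$ be the largest maximizer of $pS(p)+aC(p)$ on $[0,\vh]$, and let $\pi_0>0$ be the maximum. Let $t_0>0$ be the maximizer on $[0,T]$ of the strictly concave function
\[
\bar J(x)=ax+\pi_0(1-e^{-x})(T-x).
\]
We have $t_0<T$ if and only if $a<\pi_0(1-e^{-T})$. Theorem 1 of Gan and Wu states that the trial mechanism $(t_0,v_0)$ is optimal, with a unique outcome, provided that $F$ has a Myerson-regular density and
\begin{equation}\label{eq:GW}
T\ge \frac{2(\mu_0-\vl)}{(1-\mu_0)\vl}.
\end{equation}
They solve a relaxed problem that omits the uninformed buyer's reporting constraints. They then use \eqref{eq:GW} to show that his expected value at date $t_0$ is at most $\vl$.

\section{Dynamic Mechanisms}\label{sec:mechanisms}

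\subsection{Optimality of Trials}

Let $z=e^{-t_0}$ be the probability that a good match yields no reward during the trial, and let $m=\E[v\mid v\ge v_0]\ge1$. Consider the two conditions
\begin{align}
t_0=T\quad&\text{or}\quad \ell_0z(1-v_0)\le v_0+\tfrac12\ell_0(1-z)(m-1),\label{eq:exact}\\
t_0=T\quad&\text{or}\quad \ell_0z(1-v_0)\le v_0.\label{eq:pooled}
\end{align}
Condition \eqref{eq:pooled} implies \eqref{eq:exact}.

\begin{theorem}\label{thm:trial}
For every horizon $T$, prior $\mu_0$, and atomless bounded $F$, the following hold.
\begin{enumerate}
\item[(a)] $\cV\le\bar J(t_0)$, with equality if and only if \eqref{eq:exact} holds. In that case some optimal mechanism has the trial outcome $(t_0,v_0)$. If also $v_0$ is the only maximizer of $pS(p)+aC(p)$, every optimal mechanism has this outcome.
\item[(b)] An IC-IR mechanism that ignores the seller's report can attain $\bar J(t_0)$ if and only if \eqref{eq:pooled} holds. In that case the trial mechanism $(t_0,v_0)$ does so. Condition \eqref{eq:pooled} holds whenever $w_L\ge0$.
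\item[(c)] Suppose that $\vl=0$ and \eqref{eq:exact} fails. In every optimal mechanism, with positive probability, an informed buyer receives strictly less total access than he would by staying silent. In particular, no trial outcome is optimal.
\end{enumerate}
\end{theorem}

The inequality in \eqref{eq:pooled} says that a buyer who is still uninformed at $t_0$ declines the upgrade. Assumption \eqref{eq:GW} implies it, so the theorem contains that of Gan and Wu. Between \eqref{eq:pooled} and \eqref{eq:exact}, the trial outcome remains optimal, but only with payments that depend on the seller's report. Such payments make the buyer claim a reward when it arrives. A false claim then costs him the chance to learn $v$ before deciding. The extra term in \eqref{eq:exact} reflects this loss, since buyers who upgrade truthfully have mean value $m$ rather than one.

\paragraph{Example 1: trials are always optimal}
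Let $F$ be uniform on $[0,2]$, so that \eqref{eq:GW} never holds. Then $\pi_0=1/(2-a)$, $1-v_0=a/(2-a)$, and $m-1=(1-a)/(2-a)$. If $t_0<T$, then $\bar J(t_0)\ge\bar J(T)$ gives $z\le1-a/\pi_0=(1-a)^2$. Hence
\[
2za\le a(2-a)(1-a)\le(1-z)(1-a).
\]
So \eqref{eq:exact} holds for all horizons, priors, and weights.

\paragraph{Example 2: the range $w_L\ge0$ is sharp}
Fix $w_L\in[-1,0)$ and let $F$ be uniform on $[2/3,4/3]$. Then $v_0=2/3$, $m=1$, and $\pi_0=(2+a)/3$. Since $a\le1+w_L<1$, we can choose $T$ so that $t_0<T$ for every prior. Condition \eqref{eq:exact} then reads $\ell_0z\le2$, and it fails when $\ell_0>2e^T$.

\paragraph{Example 3: three regimes}
Let $F(v)=(2v/3)^2$ on $[0,3/2]$, $T=1/2$, and $w_L=-1$. Then $v_0=\sqrt3/2$, $z\approx0.7905$, and $m\approx1.2113$. The trial mechanism is optimal for priors up to about $0.891$. Its outcome remains optimal, using the seller's report, up to about $0.912$. For higher priors no trial outcome is optimal.

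\subsection{IC-IR Mechanisms}

We first describe all IC-IR payoffs. Index an informed buyer by the amount of access $y$ he had used when his first reward arrived. Let $R_y(v)$ be his gain from reporting rather than staying silent, and let $x$ be the total access under silence.

\begin{definition}
A \emph{schedule} $(x,R)$ consists of a length $x\in[0,T]$ and convex functions $R_y:[0,\vh]\to[0,\infty)$, for $0<y\le x$. Each $R_y$ has slopes in $[-(x-y),T-x]$, the value $R_y(v)$ is nonincreasing in $y$, and $\int_0^xR_y(0)\dd y<\infty$.
\end{definition}

For a convex Lipschitz function $\rho$, define the expected extra access, rent, and payment by
\[
\sfq(\rho)=\E[\rho'(v)],\qquad \sfu(\rho)=\E[\rho(v)],\qquad \sfp(\rho)=\E[v\rho'(v)-\rho(v)].
\]
These are well defined because $F$ is atomless. Put
\[
\sfk_y(\rho)=(1+\ell_y)\sfp(\rho)-\ell_y\sfq(\rho)+(\ell_0-\ell_y)\sfu(\rho).
\]
For a schedule, let
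\[
\cU=\int_0^xe^{-y}\sfu(R_y)\dd y,\qquad
\cP=\int_0^xe^{-y}\sfp(R_y)\dd y,\qquad
\cK=\int_0^xe^{-y}\sfk_y(R_y)\dd y.
\]

\begin{proposition}\label{prop:reduction}
A pair $(\pi_L,\pi_H)\ge0$ is the payoff of an IC-IR mechanism if and only if there are a schedule $(x,R)$ and a number $\delta$ such that
\begin{equation}\label{eq:reduction}
0\le\delta\le\cK,\qquad \pi_H=\pi_L+\cP-\delta,\qquad \pi_L\le\mu_0(x+\cU+\delta).
\end{equation}
The mechanism can be chosen to give a silent buyer full access until $x$ and none afterwards.
\end{proposition}

In the proof, $\delta=p^L_U-p^H_U$. To interpret $\cK$, define
\begin{equation}\label{eq:charge}
O_y=e^y\int_y^xe^{-s}\sfu(R_s)\dd s,\qquad
\Lambda_y(v)=\ell_y\big[q_y(v)-\Delta_y(v)-O_y\big],
\end{equation}
where $q_y(v)$ and $\Delta_y(v)$ are the extra access and payment that follow a report. Conditional on $H$, an uninformed buyer who makes this report gains $q_y(v)-\Delta_y(v)$ and gives up the option value $O_y$. So $\Lambda_y(v)$ is the smallest charge under the seller's report $L$ that deters him. It may be negative. Almost surely $q_y=R_y'$ and $\Delta_y=vR_y'-R_y$. Since $\int_0^s\ell_y\dd y=\ell_0-\ell_s$, Fubini's theorem gives
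\begin{equation}\label{eq:K}
\cK=\cP-\int_0^xe^{-y}\,\E[\Lambda_y(v)]\dd y.
\end{equation}
Thus $\cK\ge0$ says that the high type prefers her own revenue from reports to these charges.

\begin{lemma}\label{lem:program}
Let $J=a(x+\cU)+\cP$. Then
\begin{equation}\label{eq:program}
\cV=\max\{J(x,R):(x,R)\text{ is a schedule with }\cK(x,R)\ge0\},
\end{equation}
and the maximum is attained. Every optimal mechanism has $\delta=0$ and a schedule that solves \eqref{eq:program}. Every solution gives an optimal mechanism with fee $\mu_0(x+\cU)$, or with any smaller nonnegative fee if $w_L=-1$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:trial}}

We find the schedules that maximize $J$, determine whether any of them satisfies $\cK\ge0$, and then perturb when none does. Write $W=T-x$. We repeatedly use the following elementary fact. If $g$ is nonnegative, nonincreasing, and integrable on $(0,x]$, and $h$ is bounded, then
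\begin{equation}\label{eq:hardy}
\int_0^yh\ge0\ \text{ for all }y\le x\quad\Longrightarrow\quad\int_0^xgh\ge0.
\end{equation}
It holds because $g$ is a nonnegative combination of indicators of initial intervals.

\subsubsection{Relaxed Problem}

The trial outcome $(x,p)$ has the schedule $R_y(v)=W(v-p)_+$, which we call the trial $(x,p)$. Direct integration gives, for $p<\vh$,
\begin{equation}\label{eq:Ktrial}
\cK=W(1-e^{-x})S(p)\Big[p-\ell_x(1-p)+\tfrac12(\ell_0-\ell_x)\big(\E[v\mid v\ge p]-1\big)\Big].
\end{equation}
In particular, the trial $(x,1)$ has $J>0$ and $\cK>0$ whenever $0<x<T$.

\begin{lemma}\label{lem:relaxed}
Every schedule has $J(x,R)\le\bar J(x)$, and the trial $(x,v_0)$ attains this bound. If $(x,R)$ attains it, then for almost every $y$,
\begin{equation}\label{eq:mixture}
R_y(v)=W\int(v-p)_+\,Q_y(\mathrm dp)\qquad\text{for all }v\in V,
\end{equation}
where $Q_y$ is a probability measure on the maximizers of $pS(p)+aC(p)$. If in addition $v_0\le1$, then $\cK(x,R)$ is at most the value of $\cK$ at the trial $(x,v_0)$.
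\end{lemma}

\begin{proof}
Expand $R_y$ around a point where it is smallest:
\[
R_y(v)=c+\int(v-p)_+\,Q^+(\mathrm dp)+\int(r-v)_+\,Q^-(\mathrm dr).
\]
Here $c\ge0$ and $Q^\pm$ are nonnegative measures on $[0,\vh]$. By adding an atom at $\vh$, we may take $Q^+$ to have mass exactly $W$. Now apply $\sfp+a\sfu$. The constant contributes $-(1-a)c$. The function $(v-p)_+$ contributes $pS(p)+aC(p)\le\pi_0$. The function $(r-v)_+$ contributes
\[
-rF(r)+a\E[(r-v)_+]\le-(1-a)rF(r),
\]
which is negative unless $r\le\vl$, in which case the function vanishes on $V$. Integrating over $y$ proves the bound and \eqref{eq:mixture}.

Suppose that $v_0\le1$, and let $p\le v_0$ be a maximizer. Then $v_0S(v_0)-pS(p)=a[C(p)-C(v_0)]$. Also $(v_0-p)S(p)\ge C(p)-C(v_0)$. Therefore
\[
S(p)-S(v_0)\ge v_0[S(p)-S(v_0)]\ge(1-a)[C(p)-C(v_0)].
\]
Let $R^0=W(v-v_0)_+$ and $g_y=\sfu(R_y)-\sfu(R^0)$. For almost every $y$ we have
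\[
g_y\ge0,\qquad \sfp(R_y)-\sfp(R^0)=-ag_y,\qquad \sfq(R_y)-\sfq(R^0)\ge(1-a)g_y.
\]
It follows that $\sfk_y(R^0)-\sfk_y(R_y)\ge(a+2\ell_y-\ell_0)g_y$. The function $g$ is nonincreasing, and $\int_0^ye^{-s}(2\ell_s-\ell_0)\dd s=\ell_y(1-e^{-y})\ge0$. So \eqref{eq:hardy} proves the last claim.
\end{proof}

\subsubsection{Attaining the Bound}

\emph{Part (a).} Lemmas \ref{lem:program} and \ref{lem:relaxed} give $\cV\le\bar J(t_0)$. By \eqref{eq:Ktrial}, condition \eqref{eq:exact} says exactly that the trial $(t_0,v_0)$ has $\cK\ge0$. Hence it is sufficient. If it fails, then $v_0<1$ and this trial has $\cK<0$. By Lemma~\ref{lem:relaxed}, so does every schedule with $J=\bar J(t_0)$. The maximum in \eqref{eq:program} is attained, so $\cV<\bar J(t_0)$.

Suppose that \eqref{eq:exact} holds and $v_0$ is the only maximizer. Every optimal mechanism then has $\delta=0$, $x=t_0$, and $R_y=W(v-v_0)_+$ on $V$ for almost every $y$. This fixes total access and payments. Buyers with $v>v_0$ receive total access $T$, so access must have been full before their reports. Hence a silent buyer has full access until $t_0$.

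\medskip\noindent
\emph{Part (b).} In a trial mechanism the upgrade terms do not depend on the date of the report. The buyer therefore loses nothing by deciding at $t_0$. If he is still uninformed, he values access at $\ell_0z/(1+\ell_0z)$ per unit. So under \eqref{eq:pooled} the trial mechanism with fee $\mu_0(t_0+\cU)$ is IC-IR, and it attains $\bar J(t_0)$.

Conversely, let $t_0<T$ and suppose that a mechanism ignoring the seller's report attains $\bar J(t_0)$. By \eqref{eq:mixture}, for almost every $y$ some report yields extra access $W$ for a payment $\Delta\le v_0W$. That payment is the same under both seller reports. Deterring the uninformed buyer thus requires $\Delta\ge\ell_y(W-\Delta-O_y)$. As $y\to t_0$ we have $O_y\to0$, which gives \eqref{eq:pooled}.

Finally, let $w_L\ge0$ and $t_0<T$. Then $a\ge\mu_0$, so $\ell_0\le a/(1-a)$. From $\bar J(t_0)\ge\bar J(T)$ we get $\pi_0(1-z)\ge a$. Consequently
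\[
az\le\pi_0z\le\pi_0-a=v_0S(v_0)-a\E[\min\{v,v_0\}]\le(1-a)v_0S(v_0).
\]
Thus $\ell_0z\le v_0$, and \eqref{eq:pooled} holds.

\subsubsection{Taking Access Back}

\emph{Part (c).} Here $t_0<T$, $v_0<1$, and $\cV<\bar J(t_0)$. Suppose that an optimal mechanism has $q_y(v)\ge0$ almost surely, and let $(x,R)$ be its schedule. We have $x>0$ because $\cV>0$. Since $F(r)>0$ for every $r>0$, convexity makes almost every $R_y$ nondecreasing on $[0,\vh]$. Replace $R_y$ by its right limit in $y$, and $R_x$ by zero. This changes $R_y$ for only countably many $y$ and makes all slopes nonnegative.

We claim that there are constants $c,M>0$ and, for small $\varepsilon>0$, schedules $(x^\varepsilon,R^\varepsilon)$ with nonnegative slopes such that
\[
x^\varepsilon\to x,\qquad J(x^\varepsilon,R^\varepsilon)\ge\cV+c\varepsilon,\qquad \cK(x^\varepsilon,R^\varepsilon)\ge-M\varepsilon.
\]
If $J(x,R)<\bar J(x)$, mix $R$ with the trial $(x,v_0)$, giving the latter weight $\varepsilon$. Otherwise $x\ne t_0$, and the trial $(x,v_0)$ has $\cK\ge0$ by Lemma~\ref{lem:relaxed}. Move its length by $\varepsilon$ toward $t_0$. The claim follows because $\bar J$ is strictly concave and \eqref{eq:Ktrial} is smooth in $x$.

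Fix $r\in(0,1)$ so small that $(1+\ell_0)r\le\ell_T/2$ and $2Mr<c\ell_T$. For $\nu\in[0,1]$, adding $\nu(x^\varepsilon-y)(r-v)_+$ to $R^\varepsilon_y$ gives another schedule. The function $(r-v)_+$ has $\sfq=-F(r)$, $\sfp=-rF(r)$, and $\sfu\ge0$. Put
\[
\xi=\nu F(r)\int_0^{x^\varepsilon}e^{-y}(x^\varepsilon-y)\dd y.
\]
The addition raises $\cK$ by at least $\xi\ell_T/2$ and lowers $J$ by at most $\xi r$. For small $\varepsilon$ we can choose $\nu$ so that $\xi=2M\varepsilon/\ell_T$. The resulting schedule has $\cK\ge0$ and $J>\cV$, a contradiction. \qed

\section{Beyond Trials}\label{sec:beyond}

\subsection{The Optimal Value}

We now evaluate \eqref{eq:program} without assuming \eqref{eq:exact}. Attach a multiplier $\eta\ge0$ to its constraint, and define
\[
\gamma(v,\ell)=(1+\eta)v-\eta\ell(1-v),\qquad b(\ell)=1-a+\eta+\eta(2\ell-\ell_0).
\]
Then
\[
J+\eta\cK=ax+\int_0^x\cL_y(R_y)\dd y,\qquad
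\cL_y(\rho)=e^{-y}\,\E\big[\gamma(v,\ell_y)\rho'(v)-b(\ell_y)\rho(v)\big].
\]
The average of $\ell_s$ over $[0,y]$ with weights $e^{-s}$ is $\bar\ell_y=(\ell_0+\ell_y)/2$. Offering one extra unit at price $p$ to all buyers informed by $y$ adds
\begin{align*}
\Phi_y(p)&=\int_0^y\cL_s\big((v-p)_+\big)\dd s\\
&=(1-e^{-y})\Big\{\gamma(p,\bar\ell_y)S(p)+\big[a+\eta(\ell_0-\bar\ell_y)\big]C(p)\Big\}
\end{align*}
to the Lagrangian. Paying the same buyers one unit of money subtracts
\[
\beta_y=\int_0^ye^{-s}b(\ell_s)\dd s=(1-e^{-y})(1-a+\eta+\eta\ell_y)\ge0.
\]

\begin{definition}\label{def:envelope}
The \emph{envelope} $\Gamma$ is the pointwise least function on $[0,T]\times[0,\vh]$ such that (i) each $\Gamma_y(\cdot)$ is concave with slopes in $[0,\beta_y]$, and (ii) for each $p$, the gap $\Gamma_y(p)-\Phi_y(p)$ is nonnegative and nondecreasing in $y$.
\end{definition}

The function $My$ has both properties when $M$ is large, and both are preserved by pointwise infima. So $\Gamma$ exists and $\Gamma_0=0$. It depends on $\eta$ but not on the length $x$.

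\begin{theorem}\label{thm:value}
For every horizon, prior, and atomless bounded $F$,
\begin{equation}\label{eq:value}
\cV=\max_{x\in[0,T]}\ \min_{\eta\ge0}\ \Big\{ax+(T-x)\Gamma_x(\vh)+\int_0^x\big[\Gamma_y(0)-\Phi_y(0)\big]\dd y\Big\}.
\end{equation}
For each maximizer $x$, some optimal mechanism gives a silent buyer full access until $x$ and none afterwards.
\end{theorem}

The formula values each unit of service separately. Each of the $T-x$ units after the trial is offered to informed buyers and is worth $\Gamma_x(\vh)$. The unit at position $y$ within the trial already belongs to the buyer, and the integrand is the value of being able to buy it back from those informed before $y$.

\subsection{Refundable Trials}

\begin{definition}
A \emph{refundable trial} has a length $x$, an upgrade price $p$, and refunds $B(s)$ with $B(x)=0$. An informed buyer may upgrade for $p(T-x)$, or give up the service at a date $s\le x$ and receive $B(s)$. Its schedule is
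\[
R_y(v)=\max\Big\{(T-x)(v-p),\ \sup_{s\in[y,x]}\big[B(s)-(x-s)v\big]\Big\}.
\]
\end{definition}

If $\cK\ge0$, the charges \eqref{eq:charge} keep uninformed buyers from using either option.

For this subsection, assume that
\begin{equation}\label{eq:hazard}
\begin{gathered}
F\text{ has a continuous positive density }f\text{ on }(\vl,\vh),\\
\text{and both }f/S\text{ and }F/f\text{ are nondecreasing there.}
\end{gathered}
\end{equation}
Log-concave densities satisfy this (Bagnoli and Bergstrom, 2005). Fix $x\le\ln2$ and $\eta\ge0$. Let $p$ be the point at which
\[
\gamma(v,\bar\ell_x)\frac{f(v)}{S(v)}-b(\bar\ell_x)
\]
turns positive. For $\ell\in[\ell_x,\ell_0]$, let $r(\ell)$ be the point at which
\[
\Psi(v,\ell)=\gamma(v,\ell)+b(\ell)\frac{F(v)}{f(v)}
\]
turns positive. Either point is $\vl$ if the expression is positive throughout $(\vl,\vh)$. Let $\hat v$ solve $v+2F(v)/f(v)=1$. Then $\Psi(\hat v,\ell)$ does not depend on $\ell$. Set
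\begin{equation}\label{eq:refund}
B(s)=\begin{cases}(x-s)\,r(\ell_s)&\text{if }\Psi(\hat v,\ell_0)\ge0,\\[2pt]
\int_s^xr(\bar\ell_u)\dd u&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{thm:refund}
Assume \eqref{eq:hazard}, and fix $x\in(0,T)$ with $x\le\ln2$. Either the refundable trial $(x,p,B)$ defined above has $\cK\ge0$ at $\eta=0$, or it has $\cK=0$ at some $\eta>0$. At that $\eta$, it maximizes $J$ among schedules of length $x$ with $\cK\ge0$. In particular, if $T\le\ln2$, then for every prior and weight an optimal mechanism is given by such a refundable trial or by selling the whole service in advance.
\end{theorem}

In Example 3, for priors above the second threshold, a refundable trial is therefore optimal. By Theorem~\ref{thm:trial}(c), its refunds are claimed with positive probability.

\section{Discussion}\label{sec:discussion}

\paragraph{The Seller's Report}
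Under their assumptions, Gan and Wu find that the mechanism need not consult the seller. Theorem~\ref{thm:trial} extends this to all horizons when $w_L\ge0$. When \eqref{eq:exact} holds and \eqref{eq:pooled} fails, her report strictly raises the value of the design problem, even though access never depends on it.

\paragraph{Limits of the Analysis}
When \eqref{eq:exact} fails and Theorem~\ref{thm:refund} does not apply, we obtain the value and the form of access under silence, but not the menus in closed form. We have kept deterministic mechanisms and conclusive learning. We have also not re-derived the equilibrium refinements of Gan and Wu. Their D1 argument uses the optimality of a trial at $w_L=-1$, so it would need to be revisited where \eqref{eq:exact} fails.

\appendix
\section{Omitted Proofs}

\subsection{Omitted Proofs for Section \ref{sec:mechanisms}}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
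\emph{Necessity.} Fix an IC-IR mechanism. Let $X(t)=\int_0^tI^H_U(s)\dd s$ and $x=X(T)$. For $0<y\le x$, let $t(y)=\min\{t:X(t)=y\}$, so that $t(y)\ge y$. Under truthful play with $\theta=H$, the first reward arrives at $t(\sigma)$ if $\sigma\le x$ and never otherwise, where $\sigma$ is standard exponential and independent of $v$. Put
\[
q_y(v)=\int_{t(y)}^TI^H_{v,t(y)}(s)\dd s-(x-y),\qquad \Delta_y(v)=p^H_{v,t(y)}-p^H_U.
\]
Then $-(x-y)\le q_y(v)\le T-x$. For $v\in[0,\vh]$, define
\[
R_y(v)=\max\Big\{0,\ \sup_{y'\in[y,x],\,v'\in V}\big[vq_{y'}(v')-\Delta_{y'}(v')\big]\Big\}.
\]
An informed buyer can stay silent or report any value at any later date. So incentive compatibility gives $R_y(v)=vq_y(v)-\Delta_y(v)$ on $V$. It follows that $q_y(v)$ is a subgradient of $R_y$ at $v$, and hence equals $R'_y(v)$ almost surely. Since payoffs are finite, $(x,R)$ is a schedule.

Given $v$ and $\theta=H$, the expected number of rewards equals expected total access. The buyer's payoff conditional on $H$ is therefore $x+\cU-p^H_U$. Also $\pi_L=p^L_U$ and $\pi_H=p^H_U+\cP$. With $\delta=p^L_U-p^H_U$, these identities and the buyer's participation give the last two conditions in \eqref{eq:reduction}. The low type obtains $p^H_U$ by misreporting, so $\delta\ge0$.

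It remains to show that $\delta\le\cK$. The mechanism may reveal the seller's report over time. Let $s^*$ be the infimum of the dates at which access or cumulative payments under silence differ between her two reports, with $s^*=T$ if they never do. A silent buyer has no information about her report at dates $t\le s^*$, and knows it at dates $t>s^*$. We make three observations about uninformed buyers.
\begin{enumerate}
\item If $t(y)\le s^*$, the buyer's odds at $t(y)$ are $\ell_y$. Suppose he reports $v$ and stays for as long as he sees the path prescribed for $H$. Conditional on $H$, he gains $q_y(v)-\Delta_y(v)-O_y$ over truthful play. So under the seller's report $L$ his total payment must be at least $p^L_U+\Lambda_y(v)$. This holds whatever he does after seeing a departure from the path for $H$.
\item If $t(y)>s^*$ and he has seen the path for $H$, he is sure that $\theta=H$. The same deviation shows that $\Lambda_y(v)\le0$.
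\item If $t>s^*$ and he has seen the path for $L$, he is sure that $\theta=L$ and cares only about payments. So no continuation yields a total payment below $p^L_U$.
\end{enumerate}
Now let the high type report $L$. Up to $s^*$, first rewards have the same law as under truthful play, and the buyer reports them truthfully. The first observation bounds his payment in that event. If the first reward comes later, an uninformed buyer could copy whatever he does next, so by the third observation he pays at least $p^L_U$. If no reward comes, he pays $p^L_U$. Using the second observation, the deviation therefore earns at least
\[
p^L_U+\int_0^{X(s^*)}e^{-y}\,\E[\Lambda_y(v)]\dd y\ \ge\ p^L_U+\int_0^xe^{-y}\,\E[\Lambda_y(v)]\dd y.
\]
This cannot exceed $p^H_U+\cP$. By \eqref{eq:K}, $\delta\le\cK$.

\emph{Sufficiency.} Given \eqref{eq:reduction}, let $q_y$ be the right derivative of $R_y$ (the left derivative at $\vh$), and let $\Delta_y(v)=vq_y(v)-R_y(v)$. Under either seller report, give full access until $x$ under silence, and until $x+q_y(v)\in[y,T]$ after a report $(v,y)$ with $y\le x$. Treat reports after $x$ as silence. Set
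\[
p^L_U=\pi_L,\quad p^H_U=\pi_L-\delta,\quad p^H_{v,y}=p^H_U+\Delta_y(v),\quad p^L_{v,y}=p^L_U+\Lambda_y(v).
\]
The buyer pays $p^L_U$ at the start. On reporting, he brings his cumulative payment up to $\max\{p^L_U,p^H_{v,y},p^L_{v,y}\}$. Any excess is returned at $T$.

He thus learns nothing about the seller's report before $T$. Exit never helps, because access has nonnegative value and, unless he makes a new report, all remaining transfers go to him. An informed buyer at $y$ who reports $(v',y')$ with $y'\ge y$ gains
\[
vq_{y'}(v')-\Delta_{y'}(v')\le R_{y'}(v)\le R_y(v),
\]
and silence gains $0\le R_y(v)$. So he is truthful. Given this, a deviation by an uninformed buyer is a plan to report some $(v,y)$ if he is still uninformed at $y$. By \eqref{eq:charge}, every such plan gains zero.

The low type is truthful because $\delta\ge0$. The high type is truthful by \eqref{eq:K} and $\delta\le\cK$. The remaining conditions in \eqref{eq:reduction} give the stated payoffs and the buyer's participation.
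\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:program}]
We first show that the maximum is attained. The schedule with $x=T$ and $R=0$ is feasible and has $J=aT$. Take a maximizing sequence $(x^n,R^n)$, set $R^n_y=0$ for $y>x^n$, and let $c^n_y=R^n_y(0)$. The functions $R^n_y-c^n_y$ and their slopes are uniformly bounded. The coefficient of $c^n_y$ is $-(1-a)e^{-y}$ in $J$, and $-(1+2\ell_y-\ell_0)e^{-y}$ in $\cK$. Hence $\int_0^Tc^n_y\dd y$ is bounded by some $M$, and monotonicity gives $c^n_y\le M/y$.

Apply Helly's selection theorem in $y$ at each rational $v$, and use the common Lipschitz bound in $v$. Along a subsequence, $x^n\to x$ and $R^n_y\to R_y$ uniformly in $v$ for every $y>0$. By convexity the derivatives converge $F$-almost surely. The terms of $J$ and $\cK$ that do not involve $c^n_y$ converge by bounded convergence. So do the remaining terms for $y$ bounded away from zero. For $y\le\ln2$ both coefficients of $c^n_y$ are negative, so Fatou's lemma applies. After setting $R_x=0$, the limit is a schedule with $J\ge\limsup J(x^n,R^n)$ and $\cK\ge0$. It solves \eqref{eq:program}.

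By Proposition~\ref{prop:reduction}, every IC-IR mechanism has $\cK\ge0$ and
\[
w_L\pi_L+\pi_H=(1+w_L)\pi_L+\cP-\delta\le J-(1-a)\delta.
\]
Conversely, take a solution of \eqref{eq:program}. Its slopes are at most $T-x$, so $x+\cU+\cP\le T$. Therefore $aT\le J\le aT+(1-a)\cP$, which gives $\cP\ge0$. Set $\delta=0$, let $\pi_L$ be any of the stated fees, and let $\pi_H=\pi_L+\cP$. This pair is nonnegative, satisfies \eqref{eq:reduction}, and has weighted revenue $J$. All the claims follow.
\end{proof}

\subsection{Omitted Proofs for Section \ref{sec:beyond}}

\begin{proof}[Proof of Theorem \ref{thm:value}]
Fix $x$ and $\eta$. Let $D[\Gamma]$ denote the expression in braces in \eqref{eq:value}. We first show that it is the supremum of $J+\eta\cK$ over schedules of length $x$. This is clear if $x=0$. Otherwise put $W=T-x$, $N_y=\Gamma_y-\Phi_y$, and $y_k=kx/n$ for $k=0,\dots,n$.

\emph{Upper bound.} By property (i), there is a nonnegative measure $\kappa_y$ on $[0,\vh]$ such that
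\[
\Gamma_y(p)=\Gamma_y(\vh)-\int(v-p)_+\,\kappa_y(\mathrm dv).
\]
By adding an atom at zero, we may take its mass to be exactly $\beta_y$. In particular $\kappa_0=0$.

Given a schedule, let $R^k=R_{y_k}$ and $R^{n+1}=0$. By the slope bounds,
\[
R^k(v)=R^k(0)-(x-y_k)v+\int(v-p)_+\,Q^k(\mathrm dp)
\]
for a nonnegative measure $Q^k$ on $[0,\vh]$ of mass $W+x-y_k$. For every $y$, linearity gives
\begin{align*}
\int_0^y\cL_s(R^k)\dd s&=-\beta_yR^k(0)-(x-y_k)\Phi_y(0)+\int\Phi_y\dd Q^k,\\
\int R^k\dd\kappa_y&=\beta_yR^k(0)+W\Gamma_y(\vh)+(x-y_k)\Gamma_y(0)-\int\Gamma_y\dd Q^k.
\end{align*}
Adding the two lines,
\[
\int_0^y\cL_s(R^k)\dd s=W\Gamma_y(\vh)-\int R^k\dd\kappa_y+(x-y_k)N_y(0)-\int N_y\dd Q^k.
\]
Subtract this identity at $y_{k-1}$ from the same identity at $y_k$. By property (ii), the last term contributes at most zero. Summing over $k$ by parts,
\[
\sum_{k=1}^n\int_{y_{k-1}}^{y_k}\cL_s(R^k)\dd s\le W\Gamma_x(\vh)-\sum_{k=1}^n\int(R^k-R^{k+1})\dd\kappa_{y_k}+\frac xn\sum_{k=1}^{n-1}N_{y_k}(0).
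\]
Since $R^k\ge R^{k+1}$ and $N_y(0)$ is nonnegative and nondecreasing, the right side is at most $D[\Gamma]-ax$. The map $y\mapsto R_y$ is continuous in the uniform norm outside a countable set. At its continuity points the step approximations converge, and their derivatives converge $F$-almost surely. They lie between $0$ and $R_y$ and have bounded slopes. By dominated convergence, the left side tends to $\int_0^x\cL_y(R_y)\dd y$. Hence $J+\eta\cK\le D[\Gamma]$.

\emph{Lower bound.} A \emph{unit family} on $(0,y]$ is an integrable family $(\rho_s)$ of nonnegative convex functions that have slopes in $[0,1]$ and are nonincreasing in $s$. Define
\[
G_y(p)=\sup\Big\{\int_0^y\cL_s(\rho_s)\dd s:\ \rho\text{ is a unit family with }\rho_s(v)\ge(v-p)_+\text{ for all }s,v\Big\}.
\]
This is finite. Indeed, $\cL_s(\rho_s)$ differs from $-e^{-s}b(\ell_s)\rho_s(0)$ by a bounded amount, and the latter has a nonpositive integral by \eqref{eq:hardy}.

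We check that $G$ has the two properties in Definition~\ref{def:envelope}. It is nondecreasing in $p$, since raising $p$ relaxes the constraint. It is concave in $p$, since unit families can be mixed and $(v-p)_+$ is convex in $p$. If $p<p'$ and $\rho$ is feasible for $p'$, then $\rho+p'-p$ is feasible for $p$. This gives $G_y(p')-G_y(p)\le\beta_y(p'-p)$. Finally, $G_0=0$, and a feasible family on $(0,y]$ can be extended by $(v-p)_+$ on $(y,y']$. So $G-\Phi$ is nonnegative and nondecreasing in $y$. By minimality, $G\ge\Gamma$.

Choose a nearly optimal family $\rho^n$ for $G_x(\vh)$, and nearly optimal families $\rho^k$ for $G_{y_k}(0)$, $1\le k<n$. Set
\[
R_s(v)=W\rho^n_s(v)+\frac xn\sum_{k<n:\ y_k\ge s}\big[\rho^k_s(v)-v\big].
\]
Each term is convex, nonnegative, and nonincreasing in $s$. The bracketed terms have slopes in $[-1,0]$ and total weight at most $x-s$. So $(x,R)$ is a schedule. Its Lagrangian is arbitrarily close to
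\[
ax+WG_x(\vh)+\frac xn\sum_{k=1}^{n-1}\big[G_{y_k}(0)-\Phi_{y_k}(0)\big],
\]
which tends to $D[G]\ge D[\Gamma]$ as $n\to\infty$. Together with the upper bound, this proves
\begin{equation}\label{eq:units}
\sup_R\,(J+\eta\cK)=D[\Gamma]=D[G].
\end{equation}

\emph{Duality.} We use the Lagrange duality theorem (Luenberger, 1969, Section 8.6). If $J$ and $\cK$ are concave on a convex set, the constrained supremum is finite, and $\cK>0$ somewhere, then
\[
\sup\{J:\cK\ge0\}=\min_{\eta\ge0}\,\sup\,(J+\eta\cK).
\]
For fixed $x$, the schedules form a convex set on which $J$ and $\cK$ are affine. If $0<x<T$, the trial $(x,1)$ has $\cK>0$, so the theorem applies. If $x\in\{0,T\}$, then $R=0$ is feasible and attains $\bar J(x)$, so the equality holds with $\eta=0$. Maximizing over $x$, and using Lemma~\ref{lem:program} and Proposition~\ref{prop:reduction}, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:refund}]
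Fix $\eta\ge0$. We solve the unit problems that appear in $D[G]$, and then choose $\eta$.

We use one device twice. Suppose that $b(\ell_y)-\tilde b_y$ is nonincreasing on $[0,s]$ and has mean zero there under the weights $e^{-y}$. By \eqref{eq:hardy}, replacing $b(\ell_y)$ with $\tilde b_y$ weakly raises $\int_0^s\cL_y(\rho_y)\dd y$ for every nonnegative family that is nonincreasing in $y$. The value is unchanged if the family is constant in $y$.

\emph{Step 1: units after the trial.} Write $h=f/S$, $\bar\gamma(v)=\gamma(v,\bar\ell_x)$, and $\bar b=b(\bar\ell_x)=1-a+\eta+\eta\ell_x>0$. The function $\bar\gamma h-\bar b$ is negative while $\bar\gamma\le0$, strictly increasing afterwards, and unbounded near $\vh$. So $p$ is well defined and $\bar\gamma(p)>0$. Let $\nu=\bar b/\bar\gamma(p)$. Then $f\le\nu S$ below $p$, and $f\ge\nu S$ above $p$. Put $\tilde b_y=\nu\gamma(p,\ell_y)$.

The difference $b(\ell_y)-\tilde b_y$ has weighted mean zero on $[0,x]$. It is affine in $\ell_y$ with slope $\eta[2+\nu(1-p)]$. This slope is nonnegative: if $p>1$, then
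\[
\bar\gamma(p)\ge(1+\eta+\eta\bar\ell_x)(p-1)\ge\bar b(p-1),
\]
so $\nu(p-1)\le1$. Thus the device applies.

Next we show that $\gamma(p,\ell_y)\ge0$ for all $y\le x$. This is clear if $p\ge1$. If $p<1$, then $1-p\le C(p)=\int_p^{\vh}S\le1/\nu$. Hence $\bar\gamma(p)\ge\bar b(1-p)\ge\eta\ell_x(1-p)$, and
\[
\gamma(p,\ell_y)\ge\gamma(p,\ell_0)=\bar\gamma(p)-\tfrac12\eta(\ell_0-\ell_x)(1-p)\ge\tfrac12\eta(1-p)(3\ell_x-\ell_0)\ge0.
\]

A unit family has $\E[\rho_y(v)]\ge\int_0^{\vh}S\rho_y'\dd v$. Since $\tilde b_y\ge0$,
\[
\int_0^x\cL_y(\rho_y)\dd y\le\int_0^xe^{-y}\int_0^{\vh}\big[\gamma(v,\ell_y)f(v)-\nu\gamma(p,\ell_y)S(v)\big]\rho_y'(v)\dd v\dd y.
\]
The bracket is nonpositive below $p$ and nonnegative above $p$. The right side is therefore maximized by $\rho_y=(v-p)_+$, for which equality holds. So $G_x(\vh)=\Phi_x(p)$.

\emph{Step 2: units within the trial.} Fix $s\in(0,x]$. Subtracting $v$ from a unit family shows that $G_s(0)-\Phi_s(0)$ is the supremum of $\int_0^s\cL_y(\rho_y)\dd y$ over integrable nonnegative convex families that are nonincreasing in $y$ and have slopes in $[-1,0]$. Such families satisfy
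\begin{equation}\label{eq:put}
\E[\rho_y(v)]\ge-\int_{\vl}^{\vh}F(v)\rho_y'(v)\dd v,
\end{equation}
with equality for functions of the form $(r-v)_+$, $r\le\vh$.

Because $x\le\ln2$, we have $b(\ell)>0$ on $[\ell_x,\ell_0]$. So $\Psi(\cdot,\ell)$ is strictly increasing and positive at $v=1$, and $r(\ell)<1$ is well defined. The ratio $F/f$ tends to zero at $\vl$, since it is monotone and $\int f/F$ diverges there. So $\hat v\in(\vl,1)$ exists and is unique. Moreover,
\[
\partial_\ell\Psi(v,\ell)=\eta\big[v+2F(v)/f(v)-1\big]
\]
is nonpositive below $\hat v$ and nonnegative above it.

Suppose first that $\Psi(\hat v,\ell_0)\ge0$. Then $r(\ell)\le\hat v$, so $r(\ell_y)$ is nonincreasing in $y$. By \eqref{eq:put},
\[
\cL_y(\rho_y)\le e^{-y}\int_{\vl}^{\vh}\Psi(v,\ell_y)f(v)\rho_y'(v)\dd v.
\]
The family $\rho_y=(r(\ell_y)-v)_+$ maximizes the right side for each $y$, attains equality, and is feasible. Hence it is optimal.

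Suppose instead that $\Psi(\hat v,\ell_0)<0$. Then $r(\ell)\in(\hat v,1)$, and $r(\bar\ell_s)$ is nondecreasing in $s$. Let $r=r(\bar\ell_s)$ and $\tilde b_y=-\gamma(r,\ell_y)f(r)/F(r)$. The difference
\[
b(\ell_y)-\tilde b_y=\Psi(r,\ell_y)f(r)/F(r)
\]
is nonincreasing in $y$ and has weighted mean zero on $[0,s]$. In particular $\Psi(r,\ell_s)\le0$. Since $r<1$, it follows that $\gamma(r,\ell_y)\le\gamma(r,\ell_s)<0$, so $\tilde b_y>0$ for $y\le s$. The device and \eqref{eq:put} give
\[
\int_0^s\cL_y(\rho_y)\dd y\le\int_0^se^{-y}\int_{\vl}^{\vh}\Big[\gamma(v,\ell_y)+\tilde b_y\frac{F(v)}{f(v)}\Big]f(v)\rho_y'(v)\dd v\dd y.
\]
The bracket increases in $v$ and vanishes at $r$. So the constant family $(r-v)_+$ is optimal.

\emph{Step 3: assembling the units.} Let $r_{y,s}=r(\ell_y)$ in the first case and $r_{y,s}=r(\bar\ell_s)$ in the second. By Steps 1 and 2, Fubini's theorem, and \eqref{eq:units}, the schedule
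\[
R^\eta_y(v)=W(v-p)_++\int_y^x(r_{y,s}-v)_+\dd s
\]
maximizes $J+\eta\cK$ among schedules of length $x$. By the monotonicity found in Step 2, the integral equals $\max_{s\in[y,x]}[B(s)-(x-s)v]$, with $B$ given by \eqref{eq:refund}.

Every $r(\ell)$ is at most $p$. This is clear if $r(\ell)=\vl$, and otherwise it follows from
\[
\gamma(r(\ell),\ell_0)\le\gamma(r(\ell),\ell)<0\le\gamma(p,\ell_0).
\]
So at most one of the two terms in $R^\eta_y(v)$ is positive, and $R^\eta$ is the schedule of the refundable trial $(x,p,B)$.

\emph{Step 4: choosing the multiplier.} The points $p$ and $r(\ell)$ are continuous in $\eta$, because each is the unique sign change of a function that is continuous in $\eta$. Where the two cases of \eqref{eq:refund} meet, $r\equiv\hat v$ and the formulas agree. So $\cK(x,R^\eta)$ is continuous in $\eta$.

It is also positive for large $\eta$. To see this, let $\cK_1>0$ be the value of $\cK$ at the trial $(x,1)$. Optimality of $R^\eta$ gives $\bar J(x)+\eta\cK(x,R^\eta)\ge\eta\cK_1$. Hence either $\cK(x,R^\eta)\ge0$ at $\eta=0$, or $\cK(x,R^\eta)=0$ at some $\eta>0$. At that $\eta$, every schedule $(x,R)$ with $\cK\ge0$ satisfies
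\[
J(x,R)\le J(x,R)+\eta\cK(x,R)\le J(x,R^\eta)+\eta\cK(x,R^\eta)=J(x,R^\eta).
\]

Finally, let $T\le\ln2$, and take the length $x>0$ of a solution of \eqref{eq:program}. If $x<T$, the refundable trial just constructed is also a solution. If $x=T$, then $\cV\le\bar J(T)=aT$, which is attained by selling the whole service in advance. Lemma~\ref{lem:program} gives an optimal mechanism in either case.
\end{proof}

\end{document}
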